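\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Cu}{\mathbb{C}_{\mathrm{u}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gsq}{\gamma^2}
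\newcommand{\dsq}{\delta^2}
\newcommand{\tsq}{\theta^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof for Commitment over\\ Gaussian Unfair Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise makes unconditionally secure commitment possible, sometimes even when a cheater has partial control of it. In a Gaussian unfair noisy channel, a cheater may choose the noise variance from an interval $[\gsq,\dsq]$. Budkuley, Joshi, Mamindlapally and Yadav gave a lower bound on the commitment capacity of this channel under a power constraint $P$. They also showed that, with unconstrained inputs, the capacity is positive exactly when $\dsq<2\gsq$.

We give short, self-contained proofs of both results. The protocol consists of one random code and one masked challenge, and it achieves more than the known bound. If the finite power constraint also applies to a cheating committer, as in the original model, the capacity is infinite. If it applies only to the honest committer and $\dsq<2\gsq$, the protocol achieves every rate below $\frac12\log(1+\frac{P}{\dsq-\gsq})-\frac12\log(1+\frac{P}{\gsq})$. Either statement implies the known bound.
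\end{abstract}

\section{Introduction}\label{sec:intro}

Commitment lets one party fix a choice now and disclose it later. The committer, Alice, holds a message and runs a protocol with the receiver, Bob. When it ends, Bob should know almost nothing about the message, and there should be at most one message that Alice can later persuade him to accept.

Blum~\cite{blum} studied this task for computationally bounded parties. Following Wyner's use of noise for secrecy~\cite{wyner}, Cr\'epeau and Kilian~\cite{ck} showed that a noisy channel can replace the computational assumption. Winter \emph{et al.}~\cite{wni} found the best rate, the \emph{commitment capacity}, for discrete memoryless channels. For Gaussian noise of known variance it is infinite, by Nascimento \emph{et al.}~\cite{nbsi}. Later treatments of this case use secure list decoding~\cite{hayashi-list} and identification codes~\cite{cdbw}.

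A cheater may, however, be able to influence the noise. Damg{\aa}rd \emph{et al.}~\cite{dks} modelled this by the binary \emph{unfair noisy channel} (UNC) and determined when it allows commitment. Cr\'epeau \emph{et al.}~\cite{cdn} found its capacity for a restricted class of protocols, and Wu \emph{et al.}~\cite{wht} considered adversarial noise with memory. Our subject is the Gaussian version, studied by Budkuley \emph{et al.}~\cite{bjmy}.

\begin{definition}[Gaussian UNC~\cite{bjmy}]
Let $0<\gsq\le\dsq<\infty$. The Gaussian UNC$[\gsq,\dsq]$ adds independent $\cN(0,\tsq)$ noise to each input symbol, for some $\tsq\in[\gsq,\dsq]$. Honest parties are not told $\tsq$, and a cheating party may choose it in secret. The \emph{elasticity} is $E:=\dsq-\gsq$.
\end{definition}

The main achievability result of~\cite[Thm.~2]{bjmy} is that, under a power constraint $P$, the commitment capacity is at least
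\begin{equation}\label{eq:CL}
\bbC_L:=\frac12\log\frac PE-\frac12\log\Big(1+\frac P{\gsq}\Big).
\end{equation}
With an impossibility result, this gives the threshold $\dsq<2\gsq$ for unconstrained inputs~\cite[Thms.~1 and~3]{bjmy}. The proof in~\cite{bjmy}, the only one we know, builds on~\cite{nbsi,cdn}. For binding it uses a code of prescribed minimum distance, two rounds of hashing, and a tail bound for variables with limited independence. For concealment it quantizes the channel output, applies chain rules for smooth entropies and the leftover hash lemma, and converts statistical distance to mutual information.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove the bound~\eqref{eq:CL} with none of these tools (Theorem~\ref{thm:ach}). One elementary random coding lemma, proved in full, supplies the code. Concealment is then a single chain-rule computation, and binding follows from Chebyshev's inequality and a union bound.
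\item The same proof gives more. In the model of~\cite{bjmy}, where a finite power constraint also applies to a cheating Alice, the capacity is infinite. If she may ignore the constraint, \eqref{eq:CL} remains a lower bound, even with $P/E$ replaced by $1+P/E$.
\item We prove directly that commitment is impossible when $\dsq\ge2\gsq$ and a cheating Alice has unlimited power (Theorem~\ref{thm:imp}). Against such an Alice, the threshold is therefore $\dsq<2\gsq$, whatever the honest power (Theorem~\ref{thm:thr}).
\end{itemize}

\medskip
\noindent\textbf{Organization of paper:} Sections~\ref{sec:not} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:res} states the three theorems, and Section~\ref{sec:proofs} contains their complete proofs. The Appendix, on which nothing else depends, shows that our rate against an Alice of unlimited power is optimal.

\section{Notation and Preliminaries}\label{sec:not}

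Logarithms are natural, vectors are in boldface, and $[K]:=\{1,\dots,K\}$. For $0<P<\infty$, let
\[
\bbS:=\{\bx\in\bbR^n:\|\bx\|^2=nP\},\qquad R_\gamma:=\tfrac12\log(1+P/\gsq).
\]
For $0<r<1$ and a unit vector $\bu$, the \emph{$r$-cap} with centre $\bu$ is $\{\bx\in\bbS:\ip{\bx}{\bu}\ge r\sqrt{nP}\}$. We use three standard facts.

\begin{enumerate}[(F1)]
\item For $n\ge3$, a uniform point of $\bbS$ lies in a given $r$-cap with probability at most $(1-r^2)^{(n-1)/2}$. Indeed, its normalized coordinate along $\bu$ has density proportional to $(1-t^2)^{(n-3)/2}$. In the integral over $t\in[r,1]$, substitute $1-t^2=(1-r^2)(1-v^2)$ with $v\in[0,1]$. Then $v\le t$, so $dt\le(1-r^2)\,dv$, and the bound follows.
\item For $0<\eta<1$, the unit sphere has an $\eta$-net of at most $(3/\eta)^n$ unit vectors. (Take a maximal $\eta$-separated set and compare volumes.)
\item If $\bZ\sim\cN(0,\tsq I_n)$ and $\bw$ is fixed, then $\ip{\bZ}{\bw}$ has mean $0$ and variance $\tsq\|\bw\|^2$. Also, $\|\bw+\bZ\|^2$ has mean $\|\bw\|^2+n\tsq$ and variance $4\tsq\|\bw\|^2+2n\theta^4$.
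\end{enumerate}

\section{System Model and Problem Description}\label{sec:model}

We follow~\cite{bjmy}. The parties have independent private randomness $K_A$ and $K_B$, a Gaussian UNC$[\gsq,\dsq]$ from Alice to Bob, and a two-way noiseless link for finitely many messages of any finite length. Alice's message $C$ is uniform on $\cC:=[\lceil e^{nR}\rceil]$, where $R>0$. Her channel input lies in $\cS(P):=\{\bx\in\bbR^n:\|\bx\|^2\le nP\}$. The value $P=\infty$ means that there is no constraint.

\begin{definition}[Commitment protocol]
An $(n,R)$-protocol has two phases. In the \emph{commit phase}, Alice sends $\bX\in\cS(P)$ in $n$ channel uses and Bob receives $\bY$. Noiseless messages may be exchanged at any time, and they form the transcript $M$. Bob's \emph{view} $V_B$ is all that he knows at the end of this phase. In the \emph{reveal phase}, Alice announces an \emph{opening} $(\tilde c,\tilde\bx)\in\cC\times\cS(P)$, which Bob accepts if a test $T(\tilde c,\tilde\bx,V_B)$ returns $1$.
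\end{definition}

\begin{definition}[Security]
A protocol is \emph{$\epsilon$-secure} if it has the following properties.
\begin{enumerate}[(i)]
\item \emph{$\epsilon$-sound:} if both parties are honest, then for every $\tsq\in[\gsq,\dsq]$ Bob rejects $(C,\bX)$ with probability at most $\epsilon$.
\item \emph{$\epsilon$-concealing:} if Alice is honest, then $I(C;V_B)\le\epsilon$ whatever Bob does.
\item \emph{$\epsilon$-binding:} if Bob is honest, then whatever Alice does, the probability that she produces two openings that have different messages and both pass the test is at most $\epsilon$. As in~\cite{cdn} and in the analysis of~\cite{bjmy}, the openings may depend on everything she has seen.
\end{enumerate}
\end{definition}

A rate $R$ is \emph{achievable} if, for each $\epsilon>0$, there are $\epsilon$-secure $(n,R)$-protocols for all large $n$. The commitment capacity is the supremum of the achievable rates, or $0$ if there are none. We distinguish two models.
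\begin{itemize}
\item \emph{Bounded cheater.} A cheating Alice must also transmit a vector of $\cS(P)$. This is the model of~\cite{bjmy}; see Section~III and the binding analysis there. Its capacity is $\bbC(P)$.
\item \emph{Unbounded cheater.} A cheating Alice may transmit any vector of $\bbR^n$. The capacity is $\Cu(P)$.
\end{itemize}
Clearly $\bbC(P)\ge\Cu(P)$, and the models coincide when $P=\infty$.

\section{Our Main Results}\label{sec:res}

Theorems~\ref{thm:imp}--\ref{thm:thr} contain the theorems of~\cite{bjmy} with the same numbers. We begin with the negative result.

\begin{theorem}[Impossibility]\label{thm:imp}
If $\dsq\ge2\gsq$, then $\Cu(P)=0$ for all $0<P\le\infty$. In particular, $\bbC(\infty)=0$.
\end{theorem}

\begin{remark}
As in~\cite{dks,bjmy}, the proof splits the noise between the parties. We then apply the classical resampling attack directly, so there is no need to simulate arbitrary strategies or to quote an impossibility result for noiseless protocols.
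\end{remark}

\begin{theorem}[Achievability]\label{thm:ach}
Let $0<P<\infty$ and $0<\gsq\le\dsq<\infty$.
\begin{enumerate}[(a)]
\item Against a bounded cheater, $\bbC(P)=\infty$.
\item Against an unbounded cheater, with $P/0:=\infty$,
\[
\Cu(P)\ \ge\ R^*(P):=\frac12\log\Big(1+\frac PE\Big)-\frac12\log\Big(1+\frac P{\gsq}\Big).
\]
\end{enumerate}
In particular, both capacities are at least $\bbC_L$, and both are positive if $\dsq<\big(1+\frac{P}{P+\gsq}\big)\gsq$.
\end{theorem}

The last sentence follows from~(b), since $R^*(P)\ge\bbC_L$ and the condition on $\dsq$ is a rearrangement of $\bbC_L>0$. The case $E=0$ recovers the theorem of~\cite{nbsi}.

\begin{remark}
The proof combines known ideas. Committing with a random wiretap code is due to Winter \emph{et al.}~\cite{wni}, and challenging the committer with a hash over a UNC goes back to~\cite{dks}. Our tag is the masked hash of Wegman and Carter~\cite{wc}. The use of a short hash to single out one entry of a decoded list appears in~\cite{guruswami,langberg}. In Lemma~\ref{lem:code}, part~(a) is the usual random coding argument for list decoding~\cite{elias,zv}, and part~(b) follows the resolvability argument of Hayashi~\cite{hayashi-res}; see also~\cite{hk}. What we add is this combination, together with Bob's separate tests of correlation and energy.
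\end{remark}

\begin{theorem}[Threshold]\label{thm:thr}
For every $0<P\le\infty$, we have $\Cu(P)>0$ if and only if $\dsq<2\gsq$. In particular, $\bbC(\infty)>0$ if and only if $\dsq<2\gsq$.
\end{theorem}

This follows from Theorems~\ref{thm:imp} and~\ref{thm:ach}(b), because $R^*(P)>0$ exactly when $E<\gsq$. For $P=\infty$, use the protocol for any finite power.

\begin{remark}
Theorem~\ref{thm:ach}(a) shows that impossibility does not extend to a bounded cheater with finite $P$, a question left open in~\cite{bjmy}. It also shows that ``$P\to\infty$'' in~\cite[Thms.~1 and~3]{bjmy} must be read as $P=\infty$, as in the proof given there, and not as a limit of capacities.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Converse: Proof of Theorem~\ref{thm:imp}}\label{sec:conv}

Take an $\epsilon$-secure protocol, and note that $|\cC|\ge2$. Run the two honest programs over the channel
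\[
\bW=\bX+\bZ_1,\qquad \bY=\bW+\bZ_2,
\]
where $\bZ_1,\bZ_2\sim\cN(0,\gsq I_n)$ are independent. Let $V_B$ be the view of Bob's honest program. This one experiment can be read in three ways.
\begin{enumerate}[(a)]
\item Both parties are honest and $\tsq=2\gsq\le\dsq$. So $(C,\bX)$ is rejected with probability at most $\epsilon$.
\item Bob cheats: he sets $\tsq=\gsq$, receives $\bW$, and adds $\bZ_2$ himself. So $I(C;\bW,M)\le\epsilon$.
\item Alice cheats: she sets $\tsq=\gsq$, adds $\bZ_1$ herself, and transmits $\bW$. So she knows $(\bW,M)$.
\end{enumerate}

The variables $(C,K_A,\bZ_1)$ and $(K_B,\bZ_2)$ are independent. In order of time, each entry of $(\bW,M)$ is a function of one of these two and of the earlier entries, so conditioning on it keeps them independent. Hence $(C,\bX)$ and $V_B$ are independent given $(\bW,M)$.

In~(c), let Alice draw a fresh sample $(C',\bX')$ from the law of $(C,\bX)$ given $(\bW,M)$. Then $(C',\bX',V_B)$ has the same law as $(C,\bX,V_B)$. By~(a), both openings pass with probability at least $1-2\epsilon$, so binding forces
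\begin{equation}\label{eq:guess}
\bbP(C'\ne C)\le3\epsilon .
\end{equation}
But $I(C;C')\le\epsilon$ by~(b), so Pinsker's inequality gives $\bbP(C'=C)\le\frac12+\sqrt{\epsilon/2}$. The two bounds contradict each other for $\epsilon\le1/16$. \qed

\subsection{Achievability: Proof of Theorem~\ref{thm:ach}}

\noindent\textbf{Overview:} Bob accepts a codeword only if it correlates well with what he received. If Alice's actual input $\bw$ has power at most $Q$, this confines her openings to a cap around the direction of $\bw$, with $r\approx\sqrt{P/Q}$. A bounded cheater has $Q=P$. An unbounded cheater is held to $Q=P+E$ by a check of the received energy, so elasticity amounts to extra power. Our code has fewer than $n$ codewords in every such cap, and a tag with $n^3$ values separates them. The tag is masked by a pad that the code hides along with the message.

\medskip
\noindent\textbf{Parameters:} Put $Q:=P$ for part~(a) and $Q:=P+E$ for part~(b). Both parts say that every $R$ with
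\[
0<R<-\tfrac12\log(1-P/Q)-R_\gamma
\]
is achievable, the right side being $\infty$ when $Q=P$. Fix such an $R$. By continuity, there is $\alpha\in(0,P/2)$ such that
\begin{equation}\label{eq:rho}
R+R_\gamma<-\tfrac12\log(1-\rho^2),\qquad\text{where }\ \rho:=\frac{P-2\alpha}{\sqrt{P(Q+2\alpha)}}\in(0,1).
\end{equation}
Constants in $O(\cdot)$ depend only on $P,\gamma,\delta,\alpha$.

\begin{lemma}[The code]\label{lem:code}
Let $\epsilon>0$. For all large $n$ there are an integer $K$ and a map $\psi:\cC\times\bbZ_{n^3}\times[K]\to\bbS$ such that:
\begin{enumerate}[(a)]
\item $\psi$ maps fewer than $n$ triples into any one $\rho$-cap;
\item if $(C,A,J)$ is uniform and $\bZ\sim\cN(0,\gsq I_n)$ is independent of it, then $I\big(C,A;\psi(C,A,J)+\bZ\big)\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:rho}, there is $\eta\in(0,\rho)$ with $R+R_\gamma+2\eta<-\frac12\log(1-(\rho-\eta)^2)$. Put $K:=\lceil e^{n(R_\gamma+2\eta)}\rceil$, and choose the $N:=n^3|\cC|K$ values of $\psi$ independently and uniformly on $\bbS$. We show that each property fails with probability tending to $0$.

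(a) Let $\sigma$ be the probability of a $(\rho-\eta)$-cap. By (F1) and the choice of $\eta$, we have $N\sigma\le1$ for large $n$. Every $\rho$-cap lies in a $(\rho-\eta)$-cap whose centre belongs to the net of (F2). So (a) fails with probability at most
\[
(3/\eta)^n\binom Nn\sigma^n\le\frac{(3/\eta)^n}{n!}\longrightarrow0 .
\]

(b) Write $\bX=\psi(C,A,J)$ and $\bY=\bX+\bZ$, and let $I_\psi$ be the mutual information in~(b). By Markov's inequality, it suffices to show that $\bbE I_\psi\to0$. Let $f(\cdot|\bx)$ be the density of $\bx+\bZ$, and let $p$ be its average over uniform $\bx\in\bbS$. Expectations below include the choice of $\psi$, so $\bY$ has density $p$. For $0<s\le\frac12$,
\begin{equation}\label{eq:res}
\bbE I_\psi
\le\bbE\log\frac{\sum_{j=1}^Kf(\bY|\psi(C,A,j))}{Kp(\bY)}
\le\bbE\log\Big(1+\frac{f(\bY|\bX)}{Kp(\bY)}\Big)
\le\frac1{sK^s}\,\bbE\Big[\Big(\frac{f(\bY|\bX)}{p(\bY)}\Big)^{s}\Big].
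\end{equation}
The first step holds for each $\psi$, the gap being the relative entropy of that code's output law with respect to $p$. The second is Jensen's inequality: given $(C,A,J,\bX,\bY)$, each term with $j\ne J$ has mean $p(\bY)$. The third uses $s\log(1+t)\le\log(1+t^s)\le t^s$.

Let $q$ be the density of $\cN(0,(P+\gsq)I_n)$. By rotation invariance, the law of $f(\bY|\bX)/q(\bY)$ is unchanged if we fix $\bX=(\sqrt P,\dots,\sqrt P)$. Its logarithm is then a sum of $n$ independent copies of
\[
\xi:=R_\gamma+\frac{(\sqrt P+Z)^2}{2(P+\gsq)}-\frac{Z^2}{2\gsq},\qquad Z\sim\cN(0,\gsq).
\]
Here $\bbE\xi=R_\gamma$, and $\xi$ has a finite moment generating function near $0$. So we can fix a small $s$, independent of $n$, with $\bbE e^{2s\xi}\le e^{2s(R_\gamma+\eta)}$. Also $\bbE[(q(\bY)/p(\bY))^{2s}]\le1$ by Jensen's inequality. Applying the Cauchy--Schwarz inequality to $f/p=(f/q)(q/p)$ in~\eqref{eq:res} gives
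\[
\bbE I_\psi\le s^{-1}K^{-s}e^{ns(R_\gamma+\eta)}\le s^{-1}e^{-ns\eta}\longrightarrow0.\qedhere
\]
\end{proof}

\noindent\textbf{The protocol:} Fix $\epsilon>0$ and a map $\psi$ from Lemma~\ref{lem:code}, known to both parties.

\smallskip
\noindent\emph{Commit phase.}
\begin{enumerate}[(C1)]
\item Alice draws $(A,J)\in\bbZ_{n^3}\times[K]$ uniformly, independently of $C$, and transmits $\bX=\psi(C,A,J)$.
\item After receiving $\bY$, Bob sends a fresh, uniformly random function $G:\cC\to\bbZ_{n^3}$.\footnote{Alice treats a malformed challenge as the zero function. We use only that $G(c)-G(c')$ is uniform for $c\neq c'$, so a pairwise independent family would also do.}
\item Alice replies with the tag $S=A+G(C)$.
\end{enumerate}

\noindent\emph{Reveal phase.} Alice announces $(C,\bX)$. Bob accepts an opening $(\tilde c,\tilde\bx)$ if and only if
\begin{enumerate}[(R1)]
\item $\tilde\bx=\psi(\tilde c,\,S-G(\tilde c),\,j)$ for some $j\in[K]$;
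\item $\ip{\bY}{\tilde\bx}\ge n(P-\alpha)$;
\item $\|\bY\|^2\le n(P+\dsq+\alpha)$.
\end{enumerate}

\medskip
\noindent\textbf{Security analysis:}

\smallskip
\noindent\emph{(i) Soundness.} The honest opening satisfies (R1). By (F3), given $\bX$, the left sides of (R2) and (R3) have means $nP$ and $n(P+\tsq)\le n(P+\dsq)$, and variances $O(n)$. By Chebyshev's inequality, Bob rejects with probability $O(1/n)$.

\smallskip
\noindent\emph{(ii) Concealment.} Let $V$ be the view of an arbitrary Bob just before (C3); it includes $G$. Since $\tsq\ge\gsq$, he could generate $V$ from a channel output of noise variance $\gsq$ by adding noise of his own. Hence $I(C,A;V)\le\epsilon$, by Lemma~\ref{lem:code}(b) and data processing. Moreover, $H(S|V)\le\log n^3=H(A|C)$ and $H(S|C,V)=H(A|C,V)$. Therefore
\begin{align*}
I(C;V_B)&=I(C;V)+H(S|V)-H(S|C,V)\\
&\le I(C;V)+I(A;V|C)=I(C,A;V)\le\epsilon .
\end{align*}

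\noindent\emph{(iii) Binding.} Condition on a cheating Alice's message and private randomness. She hears nothing before (C2), so her input $\bw$ and her choice of $\tsq$ are now fixed, and $\bY=\bw+\bZ$ with $\bZ\sim\cN(0,\tsq I_n)$. Her tag and her two openings are functions of $G$, and so are independent of $\bZ$. Write $\|\bw\|^2=nt$.

\emph{Case 1: $t>Q+2\alpha$.} Only an unbounded cheater can do this, so $Q=P+E$ and the threshold in (R3) is $n(Q+\gsq+\alpha)$. The mean of $\|\bY\|^2$ is at least $n(t+\gsq)$. By (F3) and Chebyshev's inequality, (R3) holds with probability at most
\[
\frac{4\dsq t+2\delta^4}{n(t-Q-\alpha)^2}=O(1/n),\qquad\text{uniformly in }t>Q+2\alpha .
\]

\emph{Case 2: $t\le Q+2\alpha$.} Consider the list
\[
\cL:=\{(c,a,j):\ip{\bw}{\psi(c,a,j)}\ge n(P-2\alpha)\}.
\]
It is empty if $\bw=0$. Otherwise, by the definition of $\rho$, its codewords lie in the $\rho$-cap with centre $\bw/\|\bw\|$. Thus $|\cL|<n$ by Lemma~\ref{lem:code}(a).

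Except with probability $O(1/n)$, neither opening contains a codeword $\tilde\bx$ with $\ip{\bZ}{\tilde\bx}>n\alpha$, again by (F3) and Chebyshev's inequality. Outside this event, (R1) and (R2) place the triple of each accepted opening in $\cL$. So if Alice succeeds, $\cL$ contains triples $(c,a,j)$ and $(c',a',j')$ with
\[
c\ne c'\qquad\text{and}\qquad a+G(c)=a'+G(c'),
\]
both sides being equal to her tag. The list does not depend on $G$, and each of its fewer than $n^2$ pairs satisfies this with probability at most $n^{-3}$. Hence Alice succeeds with probability $O(1/n)$.

\smallskip
The protocol is therefore $\epsilon$-secure for all large $n$, and $R$ is achievable. \qed

\appendix[Optimality of the Rate]

This appendix is not needed for Theorems~\ref{thm:imp}--\ref{thm:thr}. It shows that the simpler protocol loses no rate. The argument combines the noise splitting in the converse of~\cite{cdn} with the standard upper bound for secret key agreement~\cite{maurer,ac}. For the link between commitment and key agreement, see also~\cite{wni,tw}.

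\begin{proposition}
If $0<P<\infty$ and $0<E<\gsq$, then $\Cu(P)=R^*(P)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:ach}(b), only the upper bound remains. Run the honest programs of an $\epsilon$-secure protocol over the cascade $\bX\to\bW\to\bY'\to\bY$, whose stages add independent Gaussian noises of variances $E$, $\gsq-E$ and $E$. This is an honest run with $\tsq=\dsq$.

It is also a run with $\tsq=\gsq$ in which Alice adds the first noise. So the argument of Section~\ref{sec:conv} gives~\eqref{eq:guess}, with $C'$ generated from $(\bW,M)$. Finally, it is a run with $\tsq=\gsq$ in which Bob adds the last noise. Let $B$ be this Bob's view, consisting of $\bY'$, $M$ and all his randomness. Then $I(C;B)\le\epsilon$. With $U:=(C,K_A)$, Fano's inequality gives
\begin{equation}\label{eq:fano}
(1-3\epsilon)\log|\cC|-\epsilon-\log2\le H(C|B)-H(C|\bW,B)\le I(U;\bW|B).
\end{equation}

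We follow the last quantity through the commit phase. Now $B$ denotes Bob's current view, which holds all his randomness from the start, and $W^i=(W_1,\dots,W_i)$ denotes the symbols produced so far. Initially $I(U;W^i|B)=0$. A noiseless message $m$ from either party is a function of $(U,B)$, so
\[
I(U;W^i|B,m)\le I(U,m;W^i|B)=I(U;W^i|B).
\]
At the $i$th channel use, $X_i$ is a function of $(U,B)$ and the first two noises are fresh. Hence
\begin{align*}
I(U;W^i|B,Y_i')&\le I(U,Y_i';W^{i-1}|B)+I(U,B,W^{i-1};W_i|Y_i')\\
&=I(U;W^{i-1}|B)+I(X_i;W_i|Y_i').
\end{align*}
So the right side of~\eqref{eq:fano} is at most $\sum_iI(X_i;W_i|Y_i')$.

Put $P_i:=\bbE X_i^2$. The best estimate of $W_i$ by a multiple of $Y_i'$ has mean square error $(P_i+E)(\gsq-E)/(P_i+\gsq)$. Given $(X_i,Y_i')$, the variable $W_i$ is Gaussian with variance $E(\gsq-E)/\gsq$. Since the Gaussian law maximizes entropy for a given second moment,
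\[
I(X_i;W_i|Y_i')\le\frac12\log\frac{(P_i+E)\gsq}{E(P_i+\gsq)}=R^*(P_i).
\]
For $E<\gsq$ the function $R^*$ is increasing and concave, and $\sum_iP_i\le nP$. The sum is therefore at most $nR^*(P)$. Divide~\eqref{eq:fano} by $n$, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\end{document}
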